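# Faster solution of the Lagrangean dual with dense side constraints

Claude

*Autonomous unpublished manuscript*

We consider linear optimization over a polytope $S\subseteq\mathbb R^n$ with $m\le n$ side constraints, given a subroutine that optimizes over $S$ alone. Cutting plane methods solve the Lagrangean dual with $O(mL)$ calls to the subroutine, where $L$ is the input size. When the side constraints are dense, these methods also spend order $nm^2L$ operations on forming costs and subgradients. We give a randomized algorithm, in the model of exact real arithmetic, that finds the optimal value and optimal multipliers of a feasible problem with $\tilde O(mL)$ calls and $\tilde O(nm^{1.543}L)$ further operations. Recently announced bounds for matrix multiplication lower the exponent $1.543$ to any constant above $3/2$. The average work per call is therefore less than the work of reading the side constraints once. We apply the method to spanning trees, paths and assignments with side constraints.

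*Key words:* Lagrangean relaxation, side constraints, cutting plane method, randomized algorithm.

## 1. Introduction

Many linear programming relaxations in combinatorial optimization consist of an easy problem and a set of complicating constraints:

$$(\mathrm P)\qquad z^*=\min\{cx:\ Ax=b,\ x\in S\},$$

where $A$ is an $m\times n$ matrix. Lagrangean relaxation computes $z^*$ as the maximum of

$$\varphi(y)=yb+\min_{x\in S}(c-yA)x .$$

Bertsimas and Orlin [2, Theorem 1] applied Vaidya's method [20] to this dual. They obtained $z^*$ and optimal multipliers with $O(mL)$ evaluations of $\varphi$ and the work of $O(mL)$ products of $m\times m$ matrices. Following Lee, Sidford and Wong [15], Jiang, Lee, Song and Wong [13] reduced the work between evaluations to $O(m^2)$. A recent preprint of Obozov and Gasnikov [18] does so deterministically. For general convex functions the number of evaluations cannot be reduced (see [18]).

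An evaluation of $\varphi$ forms $c-yA$, optimizes over $S$, and forms the subgradient $b-Ax$. Let $T(n)\ge n$ be the time to minimize a given real linear function over $S$. The best general bound known to us is then

$$O\big([\,T(n)+\operatorname{nnz}(A)+m^2\,]\,mL\big).\tag{1}$$

If $A$ is dense and the subproblem is solved greedily or by dynamic programming, the middle term dominates and contributes $nm^2L$. This term would remain even if the cutting plane method itself cost nothing. The products cannot simply be grouped together either, since each $y$ depends on the preceding answer.

In this paper we reduce that term. For a polytope $S$, a feasible problem and $m\le n$, we replace (1) by

$$\tilde O\big([\,T(n)+nm^{\theta-3/2}\,]\,mL\big).\tag{2}$$

Here $\theta\ge2$ is any constant such that a matrix product with dimensions $q^2,q^2,q$, in any order, takes $O(q^{2\theta})$ operations. One can take $\theta=2.043$ [21]. According to the preprints [1, 19], one can take any $\theta>2$, and then the saving on dense problems with a fast subproblem is almost $\sqrt m$.

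The result has restrictions. The algorithm is randomized, and we count operations on real numbers, not bit operations. Unlike [2], we require $S$ to be bounded. The number of calls grows by a polylogarithmic factor, so nothing is gained when $T(n)$ dominates (1). For special $S$, such as a box, interior point methods are faster [4].

The algorithm computes its center exactly only about $\sqrt m$ times per bit of accuracy. In between it uses Gaussian samples around the center. Such a sample, together with its cost vector, can be assembled from about $\sqrt m$ stored Gaussian vectors. A sample is too far from the center to give a useful cut, but a point a short way towards it from a suitable incumbent is not.

Several ingredients have precedents. Gaussian smoothing is central to parallel convex optimization [5], and queries between an incumbent and a learner's point appear in [9]. Our center is related to the online Newton step [12]. It comes with a dual certificate, as in [7], and with a target level, as in [16]. Conditioning a Gaussian matrix on adaptively chosen products is the technique of [3, 17]. Representing a covariance by stored samples goes back to the ensemble Kalman filter [10]. Delayed low-rank updates are used in [8, 13].

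Section 2 develops the algorithm and proves (2). Section 3 gives applications, and Section 4 lists open questions.

## 2. Development of the method

### 2.1. A composite minimization problem

We first minimize a function

$$f(y)=F(My),\qquad y\in\mathbb R^m,$$

where $M$ is a given $n\times m$ matrix and $F:\mathbb R^n\to\mathbb R$ is convex. A *call* receives the vector $My$ and returns the value of $F$ and any subgradient $\hat g$ of $F$ there. Then $g=M^\top\hat g$ is a subgradient of $f$, but the call does not supply it.

We assume that $M$ contains the rows of the identity, which can always be appended. Thus $n\ge m$. After scaling, let $f$ be 1-Lipschitz, with a minimizer $y^*$ satisfying $|y^*|\le1$. We seek a point of value at most $f^*+\varepsilon$, where $f^*=f(y^*)$ and $0<\varepsilon\le1$.

An operation is an arithmetic operation, a comparison, a square root, or the generation of a uniform or normal random number. Let $\delta\le 1/2$ be the allowed failure probability. With a sufficiently large absolute constant $c_0$, put

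$$\ell=\lceil\log(2/\varepsilon)\rceil,\qquad \Lambda=\lceil c_0\log(2m\ell/\delta)\rceil,\qquad k=\lceil\sqrt m\,\rceil,$$

$$\eta=\Lambda^{-2},\quad w=\Lambda^{-3},\quad U=\Lambda^3\sqrt k,\quad p=k\Lambda^{10},\quad N=2m\Lambda^8,\quad K=16N/\eta^2 .$$

The notation $\tilde O$ hides powers of $\Lambda$. A statement holds *with high probability* (w.h.p.) if, given a past in which no such statement has failed, it fails with probability $e^{-\Omega(\Lambda)}$. We use at most $(m\Lambda)^{O(1)}\ell$ such statements, so with probability at least $1-\delta$ all of them hold.

The letter $Z$ denotes a standard normal vector. For a positive definite $Q$, we write $|y|_Q=(y^\top Qy)^{1/2}$ and $|g|_*=|g|_{Q^{-1}}$.

### 2.2. Cuts from a noisy center

An *anchor* is a triple $(y_0,\tau,\Sigma)$ such that

$$\Pr\{f(y_0+\Sigma^{1/2}Z)\le\tau\}\ge 3/4 .$$

By symmetry and convexity, an anchor satisfies $f(y_0)\le\tau$.

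A *noisy center* for $(v,Q)$ is a random vector $\xi$ with two properties, given the past:

1. Its law is within total variation distance $1/20$ of $\mathcal N(v,Q^{-1})$.
2. It can be coupled with $Z$ so that w.h.p. $|\xi-v-Q^{-1/2}Z|_Q\le1$.

Given an anchor, a step $\alpha$ and a level $\lambda$, a *test* draws up to $\Lambda$ noisy centers. For each one it makes a call at $y=(1-\alpha)y_0+\alpha\xi$. The test *fails*, and stops, as soon as

$$f(y)>\tau':=(1-\alpha)\tau+\alpha\lambda .$$

Otherwise it *succeeds*.

**Lemma 1.** *Suppose that*

$$0<\alpha\le1/k,\qquad \alpha^2Q^{-1}\preceq(1+1/k)^2\,\Sigma .\tag{3}$$

*Then the following hold w.h.p.*

(a) *If the test succeeds, $((1-\alpha)y_0+\alpha v,\ \tau',\ \alpha^2Q^{-1})$ is an anchor.*

(b) *If the test fails at a point with subgradient $g$, then*

$$g\cdot(y'-v)<\Lambda|g|_*+f(y')-\lambda\qquad\text{for all }y'.\tag{4}$$

**Proof.** If the triple in (a) is not an anchor, each call passes with conditional probability at most $0.8$. The test then succeeds with probability at most $0.8^\Lambda$.

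For (b), put $\alpha'=\alpha/(1+1/k)$ and $X=\alpha'Q^{-1/2}Z$. By (3) there is an independent centered normal vector $X'$ such that $X+X'$ and $X-X'$ both have covariance $\Sigma$. Convexity gives $\Pr\{f(y_0+X)\le\tau\}\ge1/2$. By Gaussian concentration [22], w.h.p. there is a vector $Z'$ with $|Z-Z'|\le\sqrt\Lambda$ such that $y_1=y_0+\alpha'Q^{-1/2}Z'$ satisfies $f(y_1)\le\tau$.

Let $Z$ be the vector coupled with $\xi$. The queried point is $y=(1-\alpha)y_1+\alpha v'$, where

$$v'=\xi-tQ^{-1/2}Z',\qquad t=\frac{1-\alpha}{1+1/k},\qquad 0\le t\le 1,\quad 1-t\le 2/k .$$

W.h.p. $|Z|\le\sqrt m+\sqrt\Lambda$, and so

$$|v'-v|_Q\le1+\sqrt\Lambda+(2/k)|Z|\le\Lambda .$$

Let $l$ be the affine minorant of $f$ at $y$ with slope $g$. Since $l(y)>\tau'$ and $l(y_1)\le\tau$, we have $l(v')>\lambda$. Hence $g\cdot(y'-v')<f(y')-\lambda$, and (4) follows. □

### 2.3. The cutting plane method

The algorithm keeps an anchor, a lower bound $\tau_-\le f^*$, a step $\alpha$, and an ellipsoid $E=\{y:|y-v_0|_{Q_0}\le1\}$ such that

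$$|y-y^*|\le\varepsilon\ \text{ and }\ f(y)\le\tau\quad\Longrightarrow\quad y\in E.\tag{5}$$

In particular $y^*\in E$. Initially

$$v_0=y_0=0,\quad Q_0=I/4,\quad \alpha=1/k,\quad \Sigma=4I/k^2,\quad \tau=f(0)+4,\quad \tau_-=f(0)-1 .$$

Markov's inequality shows that this is an anchor.

The algorithm returns $y_0$ when $\tau-\tau_-\le\varepsilon$ or $\det Q_0>\varepsilon^{-2m}$. In the second case $E$ contains no ball of radius $\varepsilon$, so (5) gives $\tau<f^*+\varepsilon$.

**Epochs.** An epoch fixes $\Delta=(\tau-\tau_-)/2$ and $\lambda=\tau-\Delta$. It ends in one of three ways:

- **(E1)** It has added $m\Lambda^8$ cuts.
- **(E2)** It reaches $\tau\le\lambda+\Delta/2$.
- **(E3)** It reports that $f^*\ge\lambda-\Delta/2$, and this number becomes $\tau_-$.

During an epoch we keep an $N\times m$ matrix $G$ with rows $a_j$, and a vector $\beta\in\mathbb R^N$. All data of rows not yet in use are zero. Put $Q=G^\top G$ and $G^+=Q^{-1}G^\top$.

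The *initial rows* are $w^{-2}$ copies of the system $wHy=wHv_0$, where $H$ is a square matrix with $H^\top H=Q_0$. Thus $Q=Q_0$ at the start. Every later row is a *cut* $a_j\cdot y\le\beta_j$.

We also keep multipliers $\mu$ with $G^\top\mu=0$. They start at $0$ on initial rows and at $1$ on cuts. To keep them near these values we use the energy

$$\Psi=\beta\cdot\mu+\tfrac12\sum_j\kappa_j(\mu_j-\hat\mu_j)^2+\tfrac12\sum_j\bar\kappa_j(\mu_j-\bar\mu_j)^2 .$$

Each row starts with $\kappa_j=1$ and $\hat\mu_j=\mu_j$. To *check* row $j$ means the following: if $|\mu_j-\hat\mu_j|\ge\eta$, double $\kappa_j$ and set $\hat\mu_j=\mu_j$. The *center* is

$$v=G^+h,\qquad h=\nabla_\mu\Psi .$$

A counter $\Phi$, zero at the start of the epoch, records certain decreases of $\Psi$. The epoch ends with (E3) as soon as $\sum_j\kappa_j>K$ or $\Phi>4N$. In particular, $\sum_j\kappa_j\le2K$ at all times.

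At the end of every epoch we put $\chi=6NK$ and set

$$v_0\leftarrow G^+\beta,\qquad Q_0\leftarrow Q/\chi^2,\qquad\alpha\leftarrow\alpha/\chi .\tag{6}$$

**Batches.** An epoch is divided into batches of at most $k$ iterations. When a batch closes, all rows are checked. When one starts, we set $\bar\kappa=\kappa$, $\bar\mu=\mu^0=\mu$ and $C=G^+$. The rows present at that time are *old*. Rows added during the batch are *new* and have $\bar\kappa_j=0$.

For each new row $i$, put $\nu_i=e_i-C^\top a_i$. Let $B$ be the matrix with these independent columns. Let $V$ be their span and $\Pi$ the orthogonal projection onto $V$. Then

$$G^\top B=0,\qquad G^+=C(I-\Pi).\tag{7}$$

The first identity holds because $C$ is a left inverse of the matrix of old rows. For the second, let $z\perp V$. Then $Cz$ is the least squares solution of the old equations $a_j\cdot y=z_j$, and it satisfies the new ones exactly. Hence $Cz=G^+z$. On $V$ both sides vanish.

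Each $\nu_i$ is orthogonal to every null vector of $G^\top$ supported on old rows. The final spaces $V$ of different batches of an epoch are therefore mutually orthogonal, and

$$\sum_{\text{batches}}|\Pi e_j|^2\le1\qquad\text{for each }j.\tag{8}$$

Every change of $\mu$ within a batch will lie in $V$.

The old rows fall into at most $\Lambda$ *classes* according to the value $\kappa$ of $\bar\kappa_j$. Let $P_\kappa$ be the coordinate projection onto a class, and write

$$h=h^e+\sum_\kappa u_\kappa,\qquad u_\kappa=2\kappa P_\kappa(\mu-\bar\mu).$$

Within a batch we check only the rows of a set $J$. This set starts empty and receives every new row. For an old row $j\notin J$ we have $h^e_j=\beta_j+\kappa_j(\bar\mu_j-\hat\mu_j)$, which does not depend on $\mu$. We will maintain $Ch^e$ explicitly. The vectors $Cu_\kappa$ and the projection $\Pi$ are not computed until the batch closes.

### 2.4. Drawing noisy centers

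At the start of an epoch we draw a *stock* of $W=2k\Lambda^2$ independent $N\times p$ matrices with standard normal entries. Each matrix $\Gamma$ is used at most once per batch.

A *use* reads $\Gamma^\top z$ for vectors $z$ in a subspace $Y$ determined by the past. It may then choose one unit vector $q\in\mathbb R^p$ and read $\Gamma q$. The algorithm precomputes some products of the stock, but its decisions depend on the stock only through such readings.

Every $Y$ will lie in the span $Y^*$ of the vectors $e_i$ and $P_\kappa C^\top a_i$, over all classes and all new rows $i$ of the batch. Thus $\dim Y^*=\tilde O(k)$. The only exception is a use that ends the epoch, after which the stock is discarded.

When a batch closes, we *renew* each matrix by

$$\Gamma\leftarrow\Gamma+(Z-\Gamma q)q^\top,\qquad\text{and then}\qquad\Gamma\leftarrow\Gamma+\Pi_{Y^*}(\Gamma'-\Gamma),\tag{9}$$

with fresh standard normal $Z$ and $\Gamma'$. The first update is omitted if no $q$ was chosen.

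**Lemma 2.** *In each use, given the past, $\Pi_Y\Gamma$ and $q$, the vector $(I-\Pi_Y)\Gamma q$ is standard normal on $Y^\perp$. After renewal, the stock is again standard normal and independent of everything read so far.*

**Proof.** Assume inductively that the stock is fresh when the batch starts. The vector $q$ depends on $\Gamma$ only through $\Pi_Y\Gamma$. Given these, the two matrices

$$(I-\Pi_Y)\Gamma qq^\top\qquad\text{and}\qquad(I-\Pi_Y)\Gamma(I-qq^\top)$$

are independent and standard normal on their subspaces. The second is never read. It therefore keeps this law given the whole batch, independently for different matrices of the stock. The renewed matrix is

$$\Pi_{Y^*}\Gamma'+(I-\Pi_{Y^*})\,[\,Zq^\top+\Gamma(I-qq^\top)\,].$$

The claim follows because $Y\subseteq Y^*$. □

We need two standard estimates [22], which hold w.h.p. for an unused $\Gamma$. For a fixed vector $z$,

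$$\frac{|\Gamma^\top z|}{\sqrt p}=\big(1\pm\sqrt{\Lambda/p}\,\big)|z|,\qquad \Big\|\frac{\Gamma\Gamma^\top z}{p}-z\Big\|_\infty\le\sqrt{\Lambda/p}\;|z| .\tag{10}$$

For all $z$ in a fixed subspace of dimension at most $k+1$,

$$|\Gamma^\top z|^2/p=(1\pm0.01)\,|z|^2 .\tag{11}$$

A noisy center is drawn in two stages.

*Stage A.* For each class take an unused $\Gamma$ and put $u=\sqrt2\,u_\kappa$. Read $R=\Gamma^\top u$, put $d=|R|/\sqrt p$, and draw a standard normal number $t$. Choose a unit vector $q$ with $R\cdot q=d^2+dt$, and put $X_\kappa=P_\kappa\Gamma q$. Let $X$ equal $X_\kappa$ on each class and be freshly standard normal on the new rows. Put $h'=h^e+X/\sqrt2$.

*Stage B.* Take another $\Gamma$ and read $R=B^\top\Gamma$. Choose a unit vector $q$ with $Rq=-\sqrt2\,B^\top h'$. Return

$$\xi=C\big(h'+\Gamma q/\sqrt2\big).$$

In either stage, take any unit vector $q$ if the required one does not exist.

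**Lemma 3.** *Suppose that $|u_\kappa|\le2U$ for all classes. Then w.h.p. $|\Pi(h'-h)|\le U/100$. If also $|\Pi h|\le2U$, then $\xi$ is a noisy center for $(v,Q)$.*

**Proof.** In Stage A the vector $q$ exists w.h.p., since $d+|t|\le\sqrt p$. If $u=0$, then $\Gamma q$ is standard normal. Otherwise write $d=\rho|u|$, so that $|\rho-1|\le\sqrt{\Lambda/p}$ by (10). The component of $\Gamma q$ along $u/|u|$ is $\rho^2|u|+\rho t$. The other components are independent and standard normal by Lemma 2.

Replacing $\rho$ by 1 gives a vector with law $\mathcal N(u,I)$. The replacement changes the law in total variation, and w.h.p. the vector in norm, by $O(U\sqrt{\Lambda/p})=O(\Lambda^{-3/2})$. Summing over the classes, $h'$ is within $O(\Lambda^{-1/2})$ of $h+Z_1/\sqrt2$ in both senses, where $Z_1$ is standard normal on the rows in use. Since $\dim V\le k$, the first claim follows.

The equation in Stage B says that $\Pi\Gamma q=-\sqrt2\,\Pi h'$. By (11), its shortest solution has norm $O(U/\sqrt p)<1$. Since $p>k$, adding a null vector of $R$ gives a unit solution. Then $h'+\Gamma q/\sqrt2$ is orthogonal to $V$, and (7) gives

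$$\xi=G^+\big(h'+(I-\Pi)\Gamma q/\sqrt2\big).$$

By Lemma 2 and $G^+\Pi=0$, this equals $G^+(h'+Z_2/\sqrt2)$ for an independent standard normal $Z_2$. Finally, $G^+(Z_1+Z_2)/\sqrt2$ has covariance $Q^{-1}$, and $|G^+z|_Q\le|z|$ for all $z$. □

### 2.5. An iteration

Each estimate below uses unused matrices of the stock. An iteration needs at most $2\Lambda^2$ of them. Closing the batch ends the iteration.

*Step 1 (checks).* Estimate $\mu-\mu^0$ by $\Gamma\Gamma^\top(\mu-\mu^0)/p$. Add to $J$ every old row whose estimate has absolute value at least $3\eta$. Check the rows of $J$. If $|J|>2k$, close the batch.

*Step 2 (resets).* Estimate each $|u_\kappa|$ within a factor of 2, using (10). If the estimate exceeds $U$, set $\bar\mu_j=\mu_j$ on that class and add $U^2/(32\kappa)$ to $\Phi$.

*Step 3 (relaxation).* Obtain $h'$ from Stage A and read $R=B^\top\Gamma$. Put

$$z=B(RR^\top/p)^{-1}B^\top h',\qquad \rho=(z\cdot h')^{1/2},$$

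with $z=0$ if there are no new rows. If $\rho\le U$, go to Step 4. Otherwise estimate

$$\rho^{-2}\sum_j\kappa_jz_j^2=\rho^{-2}\Big(\sum_\kappa\kappa|P_\kappa z|^2+\sum_{j\in J}(\kappa_j-\bar\kappa_j)z_j^2\Big)$$

within a factor of 2, using (10) for the first sum on the right. If the estimate exceeds $k$, close the batch. If not, set $\mu\leftarrow\mu-\eta z/(2\rho\sqrt k)$, add 1 to $\Phi$, and end the iteration.

*Step 4 (test).* Run a test for $(v,Q)$. If it succeeds, compute $v$ exactly, adopt the anchor of Lemma 1(a), set $\alpha\leftarrow\min\{(1+1/k)\alpha,\,1/k\}$, and close the batch.

*Step 5 (cut).* Otherwise let $g$ be the subgradient at the failing point. Find $\gamma'\in C^\top g+V$ minimizing $|\Gamma^\top\gamma'|$, and put $d=1.1\,|\Gamma^\top\gamma'|/\sqrt p$. If $d\le\Delta/(8K)$, end the epoch with (E3). Otherwise put $\sigma=w/d$ and draw one more noisy center $\xi$. Add the row

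$$a_i=\sigma g,\qquad \beta_i=a_i\cdot\xi+\tfrac12,$$

and set $\mu\leftarrow\mu+e_i-\sigma\gamma'$ and $\hat\mu_i=\kappa_i=1$.

Condition (3) holds initially. It is preserved by adding a row, by Step 4, and by (6).

### 2.6. Correctness

We first record what Steps 3 and 5 achieve.

**Step 3.** Here $z=H_V^{-1}\Pi h'$, where $H_V$ is the operator $\Pi\Gamma\Gamma^\top\Pi/p$ on $V$. Its eigenvalues lie in $[0.99,1.01]$ by (11). Hence $|z|\le1.1\rho$ and $|\Pi h'|\le1.1\rho$. Step 2 ensures $|u_\kappa|\le2U$, so Lemma 3 gives

$$\rho\le U\ \Rightarrow\ |\Pi h|\le2U,\qquad\qquad \rho>U\ \Rightarrow\ h\cdot z/\rho\ge U/2 .\tag{12}$$

In particular, Steps 4 and 5 do draw noisy centers.

**Step 5.** Put $\gamma=(I-\Pi)C^\top g$. By (7), $\gamma=GQ^{-1}g$, so

$$G^\top\gamma=g,\qquad|\gamma|=|g|_*,\qquad h\cdot\gamma=g\cdot v .$$

Since $\gamma'-\gamma\in V$, the step preserves $G^\top\mu=0$. By (11), $|\gamma|\le d\le2|\gamma|$ and $|\gamma'|\le2|\gamma|$. Therefore

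$$w/2\le|a_i|_*\le w,\qquad|\sigma\gamma'|\le2w.\tag{13}$$

Let the columns of $B_0$ be an orthonormal basis of $V$. Then $\gamma'-\gamma=-B_0(\Gamma^\top B_0)^+\Gamma^\top\gamma$, and $\Gamma^\top\gamma$ is independent of $\Gamma^\top B_0$. Given the latter, $\gamma'-\gamma$ is centered normal, w.h.p. with covariance at most $2|\gamma|^2\Pi/p$. Hence, for each vector $z$ fixed in advance, w.h.p.

$$|\sigma\,z\cdot(\gamma'-\gamma)|\le w\sqrt{\Lambda/p}\;|\Pi z| .\tag{14}$$

The vector $\xi$ is drawn after $a_i$ is fixed, so w.h.p. $|a_i\cdot(\xi-v)|\le\Lambda w$. Thus

$$\Lambda w\le\beta_i-a_i\cdot v\le1 .\tag{15}$$

With (4) this gives $\beta_i-a_i\cdot y\ge\sigma(\lambda-f(y))$ for all $y$. Since $\sigma\Delta\le8Kw\le K$,

$$\beta_i-a_i\cdot y\ \ge\ \begin{cases}0&\text{if }f(y)\le\lambda,\\-K&\text{if }f(y)\le\lambda+\Delta .\end{cases}\tag{16}$$

**Lemma 4.** *Throughout an epoch, $|\mu_j|\le1/2$ on initial rows, $|\mu_j-1|\le1/2$ on cuts, $|J|=\tilde O(k)$, and*

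$$\beta\cdot\mu+\Phi+\frac{\eta^2}{4}\sum_j\kappa_j\le3N.\tag{17}$$

**Proof.** We first show by induction that an iteration raises $|\mu-\mu^0|^2$ by at most 3, so that $|\mu-\mu^0|^2\le3k$. A relaxation has length at most $\eta/\sqrt k$, which suffices. In a cut, the change of $\mu$ has squared length at most 2. Its part $e_i-\sigma\gamma$ is orthogonal to $\mu-\mu^0$, and the remaining cross term is at most 1 by (14).

By (10), the estimates in Step 1 are therefore accurate within $\eta$. An old row entering $J$ has moved by at least $2\eta$ in this batch. It was within $\eta$ of $\hat\mu_j$ at the start, so it is doubled on entry. At most $k/\eta^2$ rows enter at once, which bounds $|J|$.

After Step 1, every row has $|\mu_j-\hat\mu_j|\le5\eta$. An iteration changes an existing coordinate by at most $\eta$. Thus $|\mu_j-\hat\mu_j|\le6\eta$ always. A row is doubled fewer than $\Lambda$ times, so $\mu_j$ stays within $6\eta\Lambda\le1/2$ of its starting value.

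We now follow $\Psi$, which starts at zero.

- Doubling $\kappa_j$ lowers $\Psi$ by at least $\eta^2/2$ times the old value of $\kappa_j$. All doublings together lower it by at least $\frac{\eta^2}{2}\sum_j(\kappa_j-1)$, summed over the rows in use.
- Starting a batch does not raise $\Psi$.
- A reset lowers $\Psi$ by $|u_\kappa|^2/(8\kappa)\ge U^2/(32\kappa)$.
- A relaxation changes $\Psi$ by at most $-\eta U/(4\sqrt k)+\eta^2/2\le-1$. This uses (12), the estimate in Step 3, and $\bar\kappa_j\le\kappa_j$.
- By (12), (14) and (15), a cut changes $\Psi$ by at most
$$\beta_i-\sigma h\cdot\gamma'+\sum_j\kappa_j(\sigma\gamma'_j)^2\ \le\ 2+\sum_j\kappa_j(\sigma\gamma'_j)^2 .$$

It remains to bound the last sum. The quantity $a_j^\top Q^{-1}a_j$ is at most $w^2$ when row $j$ enters. By the Sherman–Morrison formula, each later cut lowers it by at least $(\sigma\gamma_j)^2/2$. Hence the sum of $(\sigma\gamma_j)^2$ over later cuts is at most $2w^2$.

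By (14) and (8), the sum of $\sigma^2(\gamma'_j-\gamma_j)^2$ over these cuts is at most $w^2k\Lambda/p$. So the sum of $(\sigma\gamma'_j)^2$ is at most $5w^2$. Since $\kappa_j$ never decreases,

$$\Psi+\Phi\le2N+5w^2\sum_j\kappa_j-\frac{\eta^2}2\sum_j(\kappa_j-1).$$

Now (17) follows from $5w^2\le\eta^2/4$ and $\beta\cdot\mu\le\Psi$. □

**Lemma 5.** *Every report* (E3) *is correct, and the update* (6) *preserves* (5).

**Proof.** For $y\in E$ put $s=\beta-Gy$. On the initial rows, $s$ has $\ell_1$-norm at most $\sqrt N$. Also $s\cdot\mu=\beta\cdot\mu$, because $G^\top\mu=0$.

Suppose that $f^*<\lambda-\Delta/2$, and take $y=y^*$. By (16), $s_j\ge0$ on cuts, so

$$\beta\cdot\mu\ge\tfrac12\sum_{\text{cuts}}s_j-\tfrac12\sqrt N .$$

Then (17) gives $\Phi\le4N$, $\sum_j\kappa_j\le K$ and $\|s\|_1\le9N$. Neither counter can therefore cause a report. Moreover,

$$|v-y^*|_Q\le|h-Gy^*|\le\|s\|_1+\|h-\beta\|_1\le9N+2K\le3K .$$

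A report in Step 5 would imply $|g|_*\le\Delta/(8K)$. By (4) we would then have $f^*>\lambda-(3K+\Lambda)|g|_*\ge\lambda-\Delta/2$, a contradiction.

For the second claim, let $y\in E$ satisfy $f(y)\le\lambda+\Delta$. By (16), $s_j+K\ge0$ on cuts. By Lemma 4,

$$\sum_{\text{cuts}}\mu_j(s_j+K)\le3N+\tfrac12\sqrt N+\tfrac32NK\le2NK .$$

It follows that $\|s\|_1\le6NK$. Hence $|y-G^+\beta|_Q\le|s|\le\chi$. □

**Lemma 6.** *The algorithm uses $O(\ell)$ epochs, $\tilde O(k\ell)$ batches and $\tilde O(m\ell)$ iterations.*

**Proof.** An epoch ending with (E2) or (E3) multiplies $\tau-\tau_-$ by at most $3/4$. There are therefore $O(\ell)$ such epochs.

By (13), a cut raises $\log\det Q$ by at least $w^2/5$. An epoch ending with (E1) thus gains at least $m\Lambda^2/5$, while (6) loses $2m\log\chi\le m\Lambda$ per epoch. Since the algorithm stops when $\log\det Q_0>2m\log(1/\varepsilon)$, there are $O(\ell)$ epochs in all.

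An epoch has at most $k$ successful tests with $\alpha=1/k$, since that many halve $\tau-\lambda$. Any other success either raises $\log\alpha$ by at least $1/(2k)$, or brings $\alpha$ to $1/k$, which happens at most once per epoch. The update (6) lowers $\log\alpha$ by at most $\Lambda$. So there are $O(k\Lambda\ell)$ successes.

An epoch has $O(N)$ cuts and relaxations, so $O(N/k)$ of its batches run to full length. A batch closed in Step 1 contains at least $k$ doublings, and an epoch has at most $2K$ doublings. A batch closed in Step 3 has $\sum_j\kappa_j|\Pi e_j|^2\ge k/3$, because $|z_j|\le1.1\rho\,|\Pi e_j|$. By (8), an epoch has at most $6K/k$ such batches.

Every iteration is a cut, a relaxation, or the last of its batch. The bounds follow. □

### 2.7. The running time

We now show that no iteration needs a product with $M$, except when it closes a batch.

We store every point $y$ as $My$. We store every row or subgradient $a$ as a vector $\hat a\in\mathbb R^n$ with $a=M^\top\hat a$. This is the form in which calls receive points and return subgradients, and $a\cdot y=\hat a\cdot My$ costs $O(n)$. We also store

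$$D=MC,\qquad Dh^e,\qquad DP_\kappa\Gamma\quad\text{for every class and every }\Gamma\text{ in the stock.}$$

**Within an iteration.** A vector $z=\sum_i t_i\nu_i$ in $V$ is stored by its coefficients. The vector $\hat z=\sum_it_i\hat a_i$ costs $O(nk)$. We then obtain:

- an old coordinate $z_j=-\hat z\cdot De_j$ in $O(n)$ operations;
- a reading $\Gamma^\top P_\kappa z=-(DP_\kappa\Gamma)^\top\hat z$ in $O(np)$ operations;
- a product $DP_\kappa\Gamma q$ in $O(np)$ operations, and $\Gamma q$ in $O(Np)$ operations.

Each $u_\kappa$ has the form $P_\kappa z$ with $z\in V$. The reading $\Gamma^\top C^\top g$ is obtained in the same way from $\hat g$. Stage A thus yields $Dh'$ and the new coordinates of $h'$. These give $B^\top h'$, since $\nu_i\cdot h'=h'_i-\hat a_i\cdot Dh'$. Stage B yields $M\xi$.

Given $B^\top\Gamma$, the small linear systems cost $O(k^2p)$. Updating $Dh^e$ on $J$ costs $O(n|J|)$. An iteration therefore costs $\tilde O(nk)$, apart from resets and the matrices $B^\top\Gamma$.

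**Resets.** Class $\kappa$ has at most $K/\kappa$ rows. Its reset costs $O(nK/\kappa)$ and adds $U^2/(32\kappa)$ to $\Phi$. All resets of an epoch therefore cost $O(nKN/U^2+nN)=\tilde O(nm^{3/2})$.

**The matrices $B^\top\Gamma$.** We need $\hat a_i^\top D\Gamma$ for each new row $i$ created before $\Gamma$ is used. Number the uses $1,\dots,W$, and label each new row by the last use before its creation. The labels are distinct.

Let $j$ be an odd multiple of $s$, where $s$ is a power of two. Just before use $j+1$, multiply the rows with labels in $(j-s,j]$ by the matrices $D\Gamma$ with numbers in $(j,j+s]$. This supplies every required product in time. Indeed, for a label $i$ and a use $r>i$, take the $j\in[i,r-1]$ divisible by the highest power of two.

Such a product has dimensions $s,n,sp$. For $s\le k$ it splits into $\tilde O(nk/s^3)$ products with dimensions $s,s^2,s^2$. There are $O(W/s)$ of them for each $s$, with total cost

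$$\tilde O(nk^2s^{2\theta-4})=\tilde O(nm^{\theta-1}).$$

Blocks with $k<s\le W$ split into $\tilde O(1)$ blocks with $s=k$. So this work is $\tilde O(nm^{\theta-1})$ per batch.

**Closing a batch.** Call a product *thin* if its dimensions are $\tilde O(n),\tilde O(m),\tilde O(k)$ in some order. A thin product costs $\tilde O(nm^{\theta-1})$.

One thin product gives $B$, and hence all of $\mu$ and $h$. By (7), the new $D$ is

$$D-(DB)(B^\top B)^{-1}B^\top .$$

Multiplying it by $h$, before the closing checks, gives the vector $Mv$ needed in Step 4.

Regard the stock as a single matrix with $Wp=\tilde O(m)$ columns. The renewal (9) changes it by a matrix of rank $\tilde O(k)$. The factors of this change come from thin products and from linear algebra of order $\tilde O(k)$. If $r$ rows were doubled, each $P_\kappa$ changes in at most $k+r$ entries. All stored products can therefore be updated with $\tilde O(1+r/k)$ thin products. The values of $r$ in an epoch sum to at most $2K$.

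**Between epochs.** Forming $G$, $Q$, $D$ and the products with a new stock takes $\tilde O(k)$ thin products. Factoring and inverting $Q$ takes $O(m^{\theta+1/2})$ operations [6].

Combining these costs with Lemma 6, we obtain:

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and let $M$ be an $n\times m$ matrix with $m\le n$. Suppose that $f(y)=F(My)$ is 1-Lipschitz and has a minimizer in the unit ball. With probability at least $1-\delta$, a point of value at most $f^*+\varepsilon$ can be found with $\tilde O(m\log(2/\varepsilon))$ calls for a value and a subgradient of $F$, and $\tilde O(nm^{\theta-1/2}\log(2/\varepsilon))$ further operations.* □

### 2.8. Linear programs with side constraints

We return to (P), where $S$ is a polytope and the problem is feasible. Put $\mathcal B=[-2^L,2^L]^m$. We need only that the integer $L\ge\log_2(2m)$ has three properties:

- **(L1)** $\|Ax-b\|_\infty\le2^L$ for all $x\in S$.
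- **(L2)** $\varphi$ has a maximizer in $\mathcal B$.
- **(L3)** Every vertex of $\{(y,z):y\in\mathcal B,\ z\le\varphi(y)\}$ has rational coordinates with a common denominator at most $2^L$.

Suppose that $S$ is described by inequalities and that all data are integers. Cramer's rule, applied to (P) and its full linear programming dual, shows that a constant multiple of the input size has these properties.

To obtain an exact solution we isolate a vertex, as in [14]. Let $2^{-L}\le\delta\le1/2$. Draw $r$ uniformly from $[0,1]^m$, put $\zeta=2^{-5L}$, and maximize $\varphi(y)+\zeta\,r\cdot y$ over $\mathcal B$. Distinct values of $z$ at vertices differ by at least $2^{-2L}$, while the perturbation varies by at most $2^{-3L}$. An optimal vertex $y^*$ of the perturbed problem therefore maximizes $\varphi$.

Fix all coordinates of $r$ except $r_i$. The optimal value is then a convex piecewise linear function of $r_i$, with at most $2^{3L+2}$ slopes by (L3). With probability at least $1-\delta/2$, every $r_i$ is at distance at least $t=\delta/(m2^{3L+4})$ from the corresponding breakpoints.

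Let $y\in\mathcal B$ be within $\varepsilon'$ of optimal. Comparing $y$ with $y^*$ at $r_i+t$ and at $r_i-t$ gives

$$|y_i-y_i^*|\le\varepsilon'/(\zeta t).$$

For a suitable $\varepsilon'=2^{-O(L)}$, this is less than $2^{-2L-1}$. Continued fractions [11] then recover $y^*$ in $O(mL)$ operations. One evaluation of $\varphi$ gives $z^*$.

To find such a $y$, we minimize

$$f(y)=-\varphi(y)-\zeta\,r\cdot y+2^{L+1}\operatorname{dist}_{\ell_1}(y,\mathcal B).$$

By (L1), projecting onto $\mathcal B$ does not increase $f$. The Lipschitz constant of $f$ and the norm of its minimizer are $2^{O(L)}$. Finally, $f$ is a convex function of the vector $(y,yA)$. Given that vector, its value and a subgradient require one optimization over $S$ and $O(n)$ other operations. Theorem 1, with failure probability $\delta/2$, now yields our main result.

**Theorem 2.** *Let $S$ be a polytope, let* (P) *be feasible with $m\le n$, and let $L$ satisfy* (L1)–(L3). *For $2^{-L}\le\delta\le1/2$, the value $z^*$ and optimal multipliers $y^*$ can be found exactly, with probability at least $1-\delta$, in*

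$$\tilde O\big(T(n)\,mL+nm^{\theta-1/2}L\big)$$

*operations. The hidden factor is a power of $\log(mL/\delta)$.* □

**Remarks.** 1. For constraints $Ax\ge b$, take $\mathcal B=[0,2^L]^m$, with the maximizer in (L2) taken over $y\ge0$. For the Lagrangean dual of a bounded integer program, take $S$ to be the convex hull of the subproblem's solutions. For several subproblems, take their product and add their solution times.

2. Sparse columns need not be included in $M$, since a call can handle them directly from $y$. Let column $j$ have $s_j$ nonzeros, and include it only if $s_j>m^{\theta-3/2}$. The bound becomes

$$\tilde O\Big(\Big[\,T(n)+\sum_j\min\{s_j,\,m^{\theta-3/2}\}+m^{\theta-1/2}\Big]mL\Big).\tag{18}$$

### 2.9. Summary of the bounds

Table 1 compares the methods for dense $A$. Here $M(m)$ is the time to multiply two $m\times m$ matrices, and $\epsilon>0$ is any constant.

**Table 1.** Running times for a polytope with $m\le n$ dense side constraints

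| Method | Operations |
|---|---|
| Bertsimas and Orlin [2] | $O([T(n)+nm+M(m)]\,mL)$ |
| Cutting plane methods of [13, 18] | $O([T(n)+nm]\,mL)$ |
| Theorem 2 with [21] | $\tilde O([T(n)+nm^{0.543}]\,mL)$ |
| Theorem 2 with [1, 19] | $\tilde O([T(n)+nm^{1/2+\epsilon}]\,mL)$ |

## 3. Applications

In each example we compute the Lagrangean bound and its multipliers, assuming that the relaxation is feasible. We take $\theta=2.043$, and $\tilde O$ also hides powers of $\log n$. The comparisons are with the general bound (1), not with methods designed for a particular problem.

### 3.1. Spanning trees with budget constraints

Consider a minimum spanning tree problem on a graph with $n$ edges, in which every edge uses some amount of each of $m\le n$ limited resources. The subproblem is solved by the greedy algorithm, so $T(n)=O(n\log n)$. Theorem 2 gives $\tilde O(nm^{1.543}L)$ operations, against $\tilde O(nm^2L)$ from (1). The same holds for any matroid whose greedy algorithm takes $\tilde O(n)$ time.

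### 3.2. Resource constrained paths

Consider a shortest path problem on an acyclic network with $n$ arcs and $m\le n$ dense resource constraints. This includes deterministic finite-horizon dynamic programs with linear side constraints on their transitions. Here $T(n)=O(n)$ for arbitrary real costs. The running time falls from $O(nm^2L)$ to $\tilde O(nm^{1.543}L)$.

### 3.3. Assignments with side constraints

An assignment problem with $q$ persons has $n=q^2$ variables and $T(n)=O(q^3)$. With $m\le q^2$ dense side constraints we obtain $\tilde O([q^3m+q^2m^{1.543}]L)$, against $O([q^3m+q^2m^2]L)$. For example, when $m=q^{3/2}$ the bounds are $\tilde O(q^{4.5}L)$ and $O(q^5L)$.

## 4. Concluding remarks

For a polytope with dense side constraints, the Lagrangean dual can be solved with close to $n\sqrt m$ operations per subproblem, instead of $nm$.

Our method needs function values and an initial anchor. It therefore gives no bound when $S$ has rays. For the same reason it does not address the feasibility problem with a separation oracle, for which cubic time is conjectured to be necessary [13].

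We leave open whether the same bound can be reached deterministically, whether the number of calls can be brought back to $O(mL)$, and whether an optimal primal solution can be recovered in the same time.
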